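\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\sgn}{sgn}

\title{A logarithmic time-step barrier for the implicit midpoint rule and hybrid Newton solvers on smooth Allen--Cahn interfaces}
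\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit schemes, and the learned initial guesses that accelerate them, are meant to allow large time steps. We determine how large these steps can be for the implicit midpoint rule applied to $\partial_tu=\Delta u-\ep^{-2}(u^3-u)$, when the interface follows a smooth mean curvature flow with mean curvature $H$. The step $k$ is constant, the domain is a two- or three-dimensional torus, and space is not discretised. The scheme is uniquely solvable for all data only if $k\le2\ep^2$. We prove that, for suitably prepared initial data, it nevertheless has an energy-decreasing solution converging to the flow whenever $\ep^2\le k\le c\,\ep/\log(1/\ep)$. Given two starting guesses, a pointwise initialiser and $O(\log\log(1/\ep))$ Newton iterations per step compute this solution. Conversely, any solution that retains the standard interface profile, follows the flow and has bounded energy must satisfy
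\[
k\le(1+o(1))\,\frac{\sqrt2\,\pi^2}{\max|H|}\,\frac{\ep}{\log(1/\ep)},
\]
whatever initialiser produced it. For strictly mean convex flows this constant is sharp. The barrier comes from an oscillating wake behind the interface, whose size is governed by rational approximation of the square root.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the implicit time discretisation of the Allen--Cahn equation
\begin{equation}\label{eq:ac}
\partial_tu=\Delta u-\ep^{-2}f(u),\qquad f(u)=u^3-u,
\end{equation}
on $\Omega=[-\pi,\pi]^d$, $d\in\{2,3\}$, with periodic boundary conditions. It dissipates the energy
\[
E(u)=\int_\Omega\frac\ep2|\nabla u|^2+\frac{(1-u^2)^2}{4\ep}\,dx .
\]
For small $\ep$, solutions form interfaces of width $\ep$ which move by mean curvature with speed of order one \cite{dMS}. The reaction term acts on the much shorter time scale $\ep^2$, so the equation is stiff.

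Jin, Maierhofer, Schratz and Xiang \cite{JMSX} solve \eqref{eq:ac} by the implicit midpoint rule. They start Newton's method from the output of a neural network trained on the residual of the scheme, in order to make large steps affordable. In their time variable, a step $k$ for \eqref{eq:ac} has length $\tau=k/\ep^2$. Their generalisation estimates hold for sufficiently small $\tau$, and their experiments stop at $\tau=2$, beyond which the nonlinear system can have several roots. They leave the influence of stiffness as an open question. Beyond $\tau=2$ the initialiser also decides which root is computed. We ask how far a good initialiser can then take the scheme.

Existing results do not answer this. Convergence to mean curvature flow is known for explicit differences under a parabolic step restriction \cite{CEGZ}. It is also known for the implicit Euler method, with error bounds polynomial in $1/\ep$ and steps inside the range of unique solvability \cite{FP}. Convex splitting removes the solvability restriction, but it slows the interface to an effective step of order $\ep^2$ \cite{XLWB,DOSW}. Xu, Li, Wu and Bousquet \cite{XLWB} observed numerically that non-convex implicit Euler steps can be accurate, and that the outcome depends on the initial guess. The closest work is that of Cheng, Li, Promislow and Wetton \cite{CLPW}. They compare the steps available to several first- and second-order schemes by formal asymptotics, and they justify large implicit Euler steps rigorously for radial interfaces. For large steps the midpoint rule has neither a maximum principle nor an a priori energy inequality, and we know of no convergence theorem for it in this regime.

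In this work we show that its true limit is $k\asymp\ep/\log(1/\ep)$, almost a factor $1/\ep$ above the solvability threshold. For strictly mean convex flows we find the exact constant. The mechanism is as follows. The stage $w^n=(u^n+u^{n+1})/2$ must be very close to an equilibrium profile, and $u^n$ is an alternating sum of such stages. If the interface advances by $\omega\ep$ per step, this sum leaves behind an oscillation of amplitude roughly $\exp(-\pi^2/(\sqrt2\omega))$. The midpoint rule hardly damps it, so it fills a region of volume of order one. The energy stays bounded only if its amplitude is at most about $\sqrt\ep$. A related contrast between nodal values and their means occurs in the long-time behaviour of the midpoint rule for the Navier--Stokes equations \cite{NS}.

The convergence proof uses the method of high-order approximate solutions and spectral estimates from \cite{dMS,Chen,ABC}. We apply it to the scheme itself, since the numerical interface may be many interface widths away from that of \eqref{eq:ac}. The converse reduces to Newman's argument on rational approximation of $|x|$ \cite{Newman}.

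Section~\ref{sec:solver} describes the solver. Section~\ref{sec:theory} states the three main theorems and then proves them, and Section~\ref{sec:concl} discusses their scope. Two elementary lemmas and the construction of the approximate solution are in the appendices.

\section{Hybrid Newton solver for large time steps}\label{sec:solver}
Fix $T>0$ and a step $k=k(\ep)$ with $k\to0$ as $\ep\to0$. Throughout,
\[
t_n=nk,\qquad N=\lfloor T/k\rfloor,\qquad \tau=k/\ep^2,\qquad\lambda=k/\ep,\qquad \ell=\log(1/\ep).
\]
In terms of the stage $w^n$, the implicit midpoint rule is
\begin{equation}\label{eq:scheme}
\cR(w^n;u^n)=0,\qquad u^{n+1}=2w^n-u^n,\qquad
\cR(w;u):=\frac2\tau(w-u)-\ep^2\Delta w+f(w).
\end{equation}
Up to the factor $-\tau$, $\cR$ is the residual minimised during training in \cite{JMSX}.

\subsection{Newton iteration}
One Newton step for $\cR(\,\cdot\,;u^n)$ maps $y\in L^\infty$ to the solution $y_+$ of
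\begin{equation}\label{eq:newton}
\Big(\frac2\tau-\ep^2\Delta+f'(y)\Big)y_+=\frac2\tau u^n+2y^3 .
\end{equation}
By affine invariance, iterating on the stage is equivalent to iterating on $u^{n+1}$.

\begin{algorithm}
\caption{Hybrid solver, one step $u^n\to u^{n+1}$}\label{alg}
\begin{algorithmic}
\State $y\gets y^n$ \Comment{supplied by an initialiser, learned or explicit}
\For{$i=1,\dots,\lceil\log_2\ell\rceil+6$}
\State solve \eqref{eq:newton} and set $y\gets y_+$
\EndFor
\State $w^n\gets y$, \quad $u^{n+1}\gets2w^n-u^n$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rmk:roots}
For $\tau\le2$, the stage equation is the Euler--Lagrange equation of a strictly convex functional. For $\tau>2$ and $u^n=0$ it has the roots $0$ and $\pm\sqrt{1-2/\tau}$. For large $\tau$ and any $\|u^n\|_\infty\le2$, the contraction principle around the constants $\pm1$ gives two roots $w=\pm1+O(1/\tau)$, which contain no interface at all. Thus a vanishing residual does not identify the correct root.
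\end{remark}

\subsection{Initialisation}
Our result on Newton's method applies to every initialiser of a specified accuracy. One explicit choice is linear extrapolation in the argument of $\tanh$, the variable used in nonlinear preconditioning \cite{Glasner}. Given $a,b\in\R$, first truncate both to $[-1,1]$. Let $\theta$ be the truncation of $(a-b)/(1-ab)$ to $[-\frac12,\frac12]$, with $\theta=0$ if $ab=1$. Set
\begin{equation}\label{eq:P}
P(a,b)=\frac{a+\theta}{1+a\theta},\qquad y^n(x)=P\big(w^{n-1}(x),w^{n-2}(x)\big).
\end{equation}
The function $P$ does not depend on $\ep$, $k$ or the geometry.

\section{Theoretical results}\label{sec:theory}
\begin{assumption}\label{ass}
$(\Gamma_t)_{0\le t\le T}$ is a smooth mean curvature flow of closed embedded hypersurfaces, parametrised over a closed manifold $\cM$. Each $\Gamma_t$ is the boundary of an open set compactly contained in $(-\pi,\pi)^d$.
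\end{assumption}
We make this assumption from now on. The mean curvature $H$ is the sum of the principal curvatures, positive for spheres. Put
\[
\Lambda_*=\frac{\sqrt2\,\pi^2}{\max_{\cM\times[0,T]}|H|},\qquad U(\rho)=\tanh\frac{\rho}{\sqrt2},\qquad\sigma=\int_\R U'^2\,d\rho .
\]
For $h$ small in $C^2(\cM\times[0,T])$, let $\Sigma_t$ be the normal graph of $h(\cdot,t)$ over $\Gamma_t$. Let $s(x,t)$ be the signed distance to $\Sigma_t$, positive inside. We write $s_n=s(\cdot,nk)$, also for half-integer $n$.

\begin{definition}\label{def:follow}
A family of sequences $(u^n)_{0\le n\le N}$, indexed by $\ep\to0$, \emph{follows} $\Gamma$ if there are functions $h=h^\ep$ such that
\[
\|h\|_{C^2(\cM\times[0,T])}\to0\qquad\text{and}\qquad\max_n\|u^n-U(s_n/\ep)\|_\infty\to0 .
\]
\end{definition}
No rate of convergence is required in this definition.

\subsection{Convergence beyond unique solvability}
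\begin{theorem}\label{thm:conv}
There is $\Lambda_0>0$, depending only on $\Gamma$, with the following property. Let $k\ge\ep^2$ and suppose that either
\begin{itemize}
\item[(a)] $\limsup_{\ep\to0}k\ell/\ep<\Lambda_0$, or
\item[(b)] $H>0$ on $\cM\times[0,T]$ and $\limsup_{\ep\to0}k\ell/\ep<\Lambda_*$.
\end{itemize}
Then for small $\ep$ there are initial data $u^0$ and a solution of \eqref{eq:scheme} in $H^2(\Omega)$ which follows $\Gamma$. Uniformly in $n$,
\begin{gather}
\|h\|_{C^2}+\|u^n-U(s_n/\ep)\|_\infty\le C(\lambda^2+\ep),\qquad
\|w^n-U(s_{n+1/2}/\ep)\|_\infty\le C\ep,\label{eq:est}\\
E(u^n)=\sigma|\Gamma_{t_n}|+o(1).\label{eq:energy}
\end{gather}
In case (a), moreover, $E(u^{n+1})<E(u^n)$ for all $n<N$.
\end{theorem}

\subsection{Iteration count and accuracy of the initialisation}
\begin{theorem}\label{thm:newton}
Under the hypotheses of Theorem~\ref{thm:conv}, and with its $u^0$ and $h$, there is $c>0$ such that the following holds for small $\ep$. Suppose that the guesses in Algorithm~\ref{alg} satisfy
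\begin{equation}\label{eq:guess}
\|y^n-U(s_{n+1/2}/\ep)\|_\infty\le c/\tau .
\end{equation}
Then all the linear systems \eqref{eq:newton} are uniquely solvable, and $\|\cR(w^n;u^n)\|_\infty\le\ep^2$ for all $n<N$. The computed sequence satisfies \eqref{eq:est} and \eqref{eq:energy}, and in case (a) its energy decreases. If \eqref{eq:guess} holds for $n=0,1$, then the initialiser \eqref{eq:P} satisfies it for all $n\ge2$.
\end{theorem}

\subsection{A barrier for every initialiser}
\begin{theorem}\label{thm:barrier}
Let $u^n,w^n\in H^2(\Omega)$ satisfy $u^{n+1}=2w^n-u^n$ and $\|\cR(w^n;u^n)\|_\infty\le\ep^2$ for $n<N$. If $(u^n)$ follows $\Gamma$ and $\max_nE(u^n)$ remains bounded as $\ep\to0$, then
\[
\limsup_{\ep\to0}\frac{k\log(1/\ep)}{\ep}\le\Lambda_* .
\]
\end{theorem}

\begin{remark}
We record two consequences.
\begin{itemize}
\item Theorem~\ref{thm:barrier} makes no assumption on how the roots were selected. It therefore covers every network architecture and training procedure.
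\item For every flow in Assumption~\ref{ass}, the least number of equal steps needed to follow it with bounded energy is of order $\ep^{-1}\ell$. If $H>0$, this number is $(1+o(1))\,T\ell/(\Lambda_*\ep)$. At such steps Algorithm~\ref{alg} uses $O(\ep^{-1}\ell\log\ell)$ linear solves in total. In the range $\tau\le2$ the number of steps alone is at least of order $\ep^{-2}$.
\end{itemize}
\end{remark}

\begin{example}
For a circle of initial radius $R_0<\pi$ and $T<R_0^2/2$, the threshold in the time variable of \cite{JMSX} is
$\tau\sim\sqrt2\,\pi^2\sqrt{R_0^2-2T}\,/(\ep\log(1/\ep))$.
\end{example}

\subsection{Proof of the main theorems}\label{sec:proofs}
Constants $c,C>0$ are independent of $\ep$ and $n$, and $\ep$ is always small. We write $X\lesssim Y$ for $|X|\le C\ell^CY$, so this symbol hides powers of the logarithm. Unmarked norms are $L^2$ norms, and $\langle\cdot,\cdot\rangle$ is the pairing of $L^2(\R)$. We use the classical fact that
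\[
\cL=-\partial_\rho^2+f'(U)
\]
has kernel spanned by $U'$ and satisfies $\cL\ge\frac32$ on the orthogonal complement of $U'$. The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:P}
Let $|U(\alpha-\beta)|\le\frac12$, $|a-U(\alpha)|\le\delta$ and $|b-U(\beta)|\le\delta$. Then $|P(a,b)-U(2\alpha-\beta)|\le28\delta$.
\end{lemma}

\begin{lemma}[after Newman]\label{lem:newman}
For odd $m$, real $p_0,\dots,p_{m-1}$ and any bounded interval $I$ of positive length,
\[
\int_I\Big|\sum_{i=0}^{m-1}(-1)^iU(\rho-p_i)\Big|\,d\rho\ \ge\ \exp\Big(-\frac{\pi^2(m+1)}{\sqrt2\,|I|}\Big).
\]
\end{lemma}

The following approximate solution is constructed in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm:conv} there are $h$, bounded in $C^4$, and $\hat u^n,\hat w^n\in H^2$ satisfying \eqref{eq:est}, \eqref{eq:energy} and
\[
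\hat u^{n+1}=2\hat w^n-\hat u^n,\qquad\|\cR(\hat w^n;\hat u^n)\|_\infty\le C\ep^{10}.
\]
In case (a), $E(\hat u^{n+1})\le E(\hat u^n)-ck$. Furthermore, with $L_n=-\ep^2\Delta+f'(\hat w^n)$, there are $\Phi_n\in C^2(\Omega)$ such that
\begin{equation}\label{eq:Phi}
-C\ep^2\le\Phi_n\le C,\qquad|L_n\Phi_n|\le C\ep^2,\qquad f'(\hat w^n)\ge\tfrac32-9\Phi_n .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:conv} and \ref{thm:newton}]
Note that $\lambda\to0$ and $1\le\tau\le1/\ep$.

\medskip\noindent\textbf{Step 1: linear estimates.}
Let $\kappa\ge C_1\ep^2$ with $C_1$ large. By \eqref{eq:Phi}, the function $\Psi=\Phi_n+\kappa$ is positive and
\[
L_n\Psi\ge-C\ep^2+\kappa(\tfrac32-9\Phi_n)\ge\kappa-9\kappa\Psi .
\]
We also have $\int zL_nz\ge\int z^2\,L_n\Psi/\Psi$, as one sees by writing $z=\Psi\cdot(z/\Psi)$. The choice $\kappa=C_1\ep^2$ therefore gives
\begin{equation}\label{eq:spec}
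\int zL_nz\,dx\ge-C\ep^2\|z\|^2 .
\end{equation}
Now let $\|q\|_\infty\le1/\tau$. The operator $2/\tau+L_n+q$ is invertible by \eqref{eq:spec}. With $\kappa=1/(9\tau)$ we have $(2/\tau+L_n+q)\Psi\ge\kappa$. Comparison with multiples of the positive supersolution $\Psi$ gives
\begin{equation}\label{eq:inv}
\|(2/\tau+L_n+q)^{-1}\|_{L^\infty\to L^\infty}\le C\tau .
\end{equation}

\noindent\textbf{Step 2: one time step.}
Take $u^0=\hat u^0$, and put $e^n=u^n-\hat u^n$ and $r=\cR(\hat w^n;\hat u^n)$. Assume inductively that $\|e^j\|_{H^2}\le\ep^3$ for $j\le n$. The function $w_*=\hat w^n+z$ is a root of $\cR(\,\cdot\,;u^n)$ if
\begin{equation}\label{eq:z}
(2/\tau+L_n)z=2e^n/\tau-r-3\hat w^nz^2-z^3 .
\end{equation}
By \eqref{eq:inv} and the embedding $H^2\subset L^\infty$, this is a contractive fixed point problem on the ball $\|z\|_\infty\le\ep^2$. So such a root exists.

A guess satisfying \eqref{eq:guess} is within $2c/\tau$ of $w_*$, because $\ep=\lambda/\tau=o(1/\tau)$. For a Newton step,
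\[
(2/\tau-\ep^2\Delta+f'(y))(y_+-w_*)=(2y+w_*)(y-w_*)^2 .
\]
If $c$ is small and $\|y-w_*\|_\infty\le2c/\tau$, then \eqref{eq:inv} applies with $q=f'(y)-f'(\hat w^n)$. Hence
\[
\|y_+-w_*\|_\infty\le C_2\tau\|y-w_*\|_\infty^2,\qquad\|y_+-w_*\|_{H^2}\le C\ep^{-2}\|y-w_*\|_\infty .
\]
Choose $c\le1/(4C_2)$. The error after $i$ iterations is then at most $2^{-2^i}/(C_2\tau)$. The output of Algorithm~\ref{alg} is thus $w^n=w_*+\xi$ with $\|\xi\|_{H^2}\le\ep^{10}$. Its residual is below $\ep^2$, since $|\cR(y_+;u^n)|\le C|y_+-y|^2$. For Theorem~\ref{thm:conv} we take $w^n=w_*$, that is, $\xi=0$.

\medskip\noindent\textbf{Step 3: accumulation of errors.}
Let $\tilde e=2z-e^n$, so that $e^{n+1}=\tilde e+2\xi$. Equation \eqref{eq:z} reads
\[
(\tilde e-e^n)/\tau+(L_n+q)z=-r,\qquad\|q\|_\infty\le C\ep^2 .
\]
Test with $z=(\tilde e+e^n)/2$ and use \eqref{eq:spec} to get
$\|\tilde e\|^2-\|e^n\|^2\le Ck\|z\|^2+C\tau\ep^{10}\|z\|$. It follows that
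\[
\|e^{n+1}\|\le(1+Ck)\|e^n\|+Ck\ep^8 ,
\]
and so $\|e^{j}\|\le C\ep^8$ for $j\le n+1$. Equation \eqref{eq:z} then gives $\|z\|_{H^2}\le C\ep^6$. Summing over at most $T\ep^{-2}$ steps, we obtain $\|e^{n+1}\|_{H^2}\le C\ep^4\le\ep^3$. This closes the induction.

Estimates \eqref{eq:est} and \eqref{eq:energy} now pass from $(\hat u^n,\hat w^n)$ to $(u^n,w^n)$. So does the energy decrease, since $|E(u^n)-E(\hat u^n)|\le C\ep^3=o(k)$.

Finally, apply Lemma~\ref{lem:P} with $\alpha=s_{n-1/2}/\ep$, $\beta=s_{n-3/2}/\ep$ and $\delta=C\ep$. This is allowed because $|\alpha-\beta|\le C\lambda$. Near the interface $2s_{n-1/2}-s_{n-3/2}=s_{n+1/2}+O(k^2)$, and away from it all the profiles are exponentially close to the same constant $\pm1$. The guess \eqref{eq:P} therefore has error $O(\ep+k^2/\ep)=o(1/\tau)$. So \eqref{eq:guess} is propagated by the same induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
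Suppose that $\lambda\ell\ge\Lambda>\Lambda_*$ along a subsequence. Then $1/\tau\lesssim\ep$ and $N\lesssim1/\ep$. Choose $t_*\in(0,T)$, $x_*\in\Gamma_{t_*}$ and $\beta$ such that
\[
\sqrt2\pi^2/\Lambda<\beta<|H(x_*,t_*)| .
\]
Since $h\to0$ in $C^2$, the functions $s$ are uniformly Lipschitz in $t$, and their spatial Hessians are bounded in a fixed tubular neighbourhood. We may replace $(u,w,s)$ by $(-u,-w,-s)$. Thus there are a fixed $\delta>0$ and a fixed time interval $J$ around $t_*$ such that
\begin{equation}\label{eq:mono}
\partial_ts\le-\beta\quad\text{on }B(x_*,2\delta)\times J,\qquad|\Sigma_t\cap B(x_*,\delta)|\ge c\quad\text{for }t\in J .
\end{equation}

\noindent\textbf{Step 1: $\lambda\to0$.}
Take $t_n\to t_*$ and rescale space by $\ep$ around points of $\Sigma_{t_n}$ tending to $x_*$. Along any subsequence we can extract a further one on which $u^n\to U(\rho)$ and $u^{n+1}\to U(\rho-p)$ locally uniformly. Here $\rho$ is the normal coordinate, $p\in[0,\infty]$, and $p\ge\beta\limsup\lambda$ by \eqref{eq:mono}. Since $1/\tau\to0$, the mean of these two limits solves $W''=f(W)$, as does each limit. But
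\[
\tfrac12\big(f(a)+f(b)\big)-f\big(\tfrac{a+b}2\big)=\tfrac38(a+b)(a-b)^2 ,
\]
which forces $p=0$. Hence $\lambda\to0$. Consequently $\max_n\|w^n-U(s_n/\ep)\|_\infty\to0$. Also $\ep|\nabla w^n|\le C$, since $w^n$ and $\ep^2\Delta w^n$ are bounded.

\medskip\noindent\textbf{Step 2: the pure phases.}
Let $F_n=\{|s_n|\ge\ell^2\ep\}$. The energy bound gives $\|u^n-\sgn s_n\|\le C\sqrt\ep$ on the larger set $\{|s_n|\ge\ell^2\ep/2\}$. We claim that
\begin{equation}\label{eq:far}
\|w^n-\sgn s_n\|_{L^2(F_n)}+\ep\|\nabla w^n\|_{L^2(F_n)}\lesssim\ep^{3/2}.
\end{equation}
The function $z=w^n-1$ satisfies
\[
-\ep^2\Delta z+\big(2/\tau+w^n(w^n+1)\big)z=2(u^n-1)/\tau+O(\ep^2).
\]
Put $\psi=\min\{1,\,2(e^{(s_n/\ep-\ell^2)/2}-e^{-\ell^2/4})_+\}$. This function vanishes for $s_n\le\ell^2\ep/2$, equals $1$ for $s_n\ge\ell^2\ep$, and satisfies $\ep|\nabla\psi|\le\psi/2+e^{-\ell^2/4}$. On its support $w^n(w^n+1)\ge\frac32$. Testing with $\psi^2z$ gives
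\[
\ep^2\|\nabla(\psi z)\|^2+\|\psi z\|^2\lesssim\ep^{3/2}\|\psi z\|+e^{-\ell^2/2}.
\]
The other phase is treated in the same way, which proves \eqref{eq:far}.

\medskip\noindent\textbf{Step 3: a block of steps with a small wake.}
Let $n_-$ and $n_+$ be the first and last indices with $t_n\in J$, and set
\[
\Theta=\sum_{n\in\{n_-,n_+\}}|u^n-\sgn s_n|\,1_{F_n}+\sum_{n<N}|w^n-\sgn s_n|\,1_{F_n}.
\]
By Step 2 and $N\lesssim1/\ep$, we have $\|\Theta\|^2\lesssim\ep$.

Let $m$ be an odd integer with $|m-\ell^4|\le1$. Between $n_-$ and $n_+$ there are at least $c/(m\ep)$ consecutive blocks of $m$ steps. For a block starting at $n_0$, let $\Sigma=\Sigma_{t_{n_0}}$ and use the coordinates $x=y+\ep\rho\nabla s_{n_0}(y)$ with $y\in\Sigma$. Let $Z$ be the set where
\[
y\in Y:=\Sigma\cap B(x_*,\delta),\qquad\rho\in I:=[2\ell^2,\ \beta\lambda m-2\ell^2].
\]
Since $\lambda m\ge c\ell^3$, we have $|I|=(1-o(1))\beta\lambda m$. By \eqref{eq:mono}, on $Z$,
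\[
s_n\ge\ell^2\ep\quad(n_-\le n\le n_0),\qquad s_n\le-\ell^2\ep\quad(n_0+m\le n\le n_+).
\]
In particular the sets $Z$ of different blocks are disjoint. We can therefore fix a block with $\int_Z\Theta^2dx\lesssim\ep^2$.

Iterate the identity $u^{n+1}\mp1=-(u^n\mp1)+2(w^n\mp1)$, forwards from $n_-$ with the upper sign and backwards from $n_+$ with the lower sign. This gives $|u^{n_0}-1|+|u^{n_0+m}+1|\le2\Theta$ on $Z$. As $m$ is odd, $u^{n_0}+u^{n_0+m}=2\sum_{i<m}(-1)^iw^{n_0+i}$. Since $dx$ is comparable to $\ep\,d\rho\,dy$, we conclude that
\begin{equation}\label{eq:wake}
\int_Y\int_I\Big|\sum_{i<m}(-1)^iw^{n_0+i}\Big|^2d\rho\,dy\lesssim\ep .
\end{equation}

\noindent\textbf{Step 4: each stage is close to an exact profile.}
Fix $n$ in this block and write $U_p=U(\cdot-p)$. We show that there is a function $p=p(y)$ with
\begin{equation}\label{eq:rigid}
\int_\Sigma\int_{|\rho|\le2m}|w^n-U_{p(y)}|^2\,d\rho\,dy\lesssim\ep .
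\end{equation}
Let $q(y)=-s_n(y)/\ep$, so $q=o(m)$. By interpolation with the Hessian bound, $|\nabla s_n-\nabla s_{n_0}|^2\le C\|s_n-s_{n_0}\|_\infty\lesssim\ep$ near $\Sigma$. Both gradients are unit vectors. Hence
\[
\ep^2|\nabla q|^2\lesssim\ep,\qquad s_n/\ep-(\rho-q)\lesssim\ep\quad\text{for }|\rho|\le2m+1 .
\]
Let $\chi(\rho)$ be a cutoff equal to $1$ for $|\rho|\le2m$ and to $0$ for $|\rho|\ge2m+1$. On $\Sigma\times\R$ define $\bar w=\chi w^n+(1-\chi)\sgn\rho$. Then $\|\bar w-U_q\|_\infty\to0$ by Step 1.

If $|\zeta|+|\zeta_\rho|+\ep|\nabla_y\zeta|\le C$, then testing the stage equation with $\chi\zeta$ gives
\begin{equation}\label{eq:weak}
\int_\Sigma\int_\R\ep^2\nabla_y\bar w\cdot\nabla_y\zeta+\bar w_\rho\zeta_\rho+f(\bar w)\zeta\;d\rho\,dy\lesssim\ep .
\end{equation}
Three errors enter here. The forcing is $O(1/\tau+\ep^2)$. The metric differs from the product metric by a factor $1+O(m\ep)$. The cutoff terms are supported in $F_n$ and are controlled by \eqref{eq:far}.

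By the implicit function theorem there is a $C^1$ function $p=q+o(1)$ such that $\varphi=\bar w-U_p$ is orthogonal to $U_p'$ for every $y$. Moreover $\|\varphi\|_\infty\to0$, $\ep|\nabla p|\le C$ and $|\nabla p|\le C\|\nabla_y\bar w\|_{L^2(d\rho)}$. Choose $\zeta=\varphi-(p-q)U_p'$. Then
\[
\nabla_y\zeta=\nabla_y\bar w+U_p'\nabla q+(p-q)U_p''\nabla p ,
\]
so that, for each $y$,
\[
\int_\R\ep^2\nabla_y\bar w\cdot\nabla_y\zeta\,d\rho\ge-C\ep^2|\nabla q|^2 .
\]
Next use $U_p''=f(U_p)$, together with the kernel and spectral gap of $\cL$ translated by $p$. Since $\|\zeta\|_\infty\to0$,
\[
\int_\R\bar w_\rho\zeta_\rho+f(\bar w)\zeta\,d\rho=\int_\R\varphi_\rho^2+f'(U_p)\varphi^2+(3U_p+\varphi)\varphi^2\zeta\,d\rho\ge\int_\R\varphi^2d\rho .
\]
Inserting both bounds in \eqref{eq:weak} proves \eqref{eq:rigid}.

\medskip\noindent\textbf{Step 5: conclusion.}
We have $|Y|\ge c$, $I\subset[0,2m]$ and $m\lesssim1$. By \eqref{eq:wake} and \eqref{eq:rigid}, a suitable $y\in Y$ therefore yields real numbers $p_i$ with
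\[
\int_I\Big|\sum_{i<m}(-1)^iU(\rho-p_i)\Big|\,d\rho\lesssim\ep^{1/2}.
\]
Lemma~\ref{lem:newman} gives $(1+o(1))\pi^2/(\sqrt2\beta\lambda)\ge(\frac12-o(1))\ell$. Thus $\beta\lambda\ell\le\sqrt2\pi^2+o(1)$, which contradicts $\beta\Lambda>\sqrt2\pi^2$.
\end{proof}

\section{Conclusions and Discussions}\label{sec:concl}
For smooth Allen--Cahn interfaces, unique solvability is not what limits the implicit midpoint rule. With prepared data and an initialiser of accuracy $c/\tau$ in the maximum norm, the scheme works up to $\tau\asymp1/(\ep\log(1/\ep))$. Beyond the threshold $\Lambda_*$, no choice of roots retains both the interface profile along the flow and a bounded energy. For the neural hybrid solvers of \cite{JMSX}, this gives a sufficient target accuracy for the network and a limit on the step that no training can remove.

The scope of these results is restricted in several ways. The initial data in Theorems~\ref{thm:conv} and \ref{thm:newton} are prepared to high order and depend on $k$, and the first two guesses refer to the constructed interface. We do not prove that a trained network attains \eqref{eq:guess}, nor that this accuracy is necessary. Theorem~\ref{thm:barrier} does not exclude convergence in a weaker sense with unbounded energy. The threshold is asymptotic, and the proofs discard powers of $\log(1/\ep)$, so it need not be accurate at moderate $\ep$.

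It remains open whether $\Lambda_*$ is sharp without mean convexity, where the interface can run into its own wake. Spatial discretisation, variable steps and flows with singularities are also left for future work.

\appendix
\section{Proof of two lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:P}]
Truncation does not increase the errors, so let $a,b\in[-1,1]$. Put $\bar a=U(\alpha)$, $\bar b=U(\beta)$ and $\bar\theta=U(\alpha-\beta)$. The addition formula for $\tanh$ gives
\[
\bar\theta(1-\bar a\bar b)=\bar a-\bar b,\qquad U(2\alpha-\beta)=\frac{\bar a+\bar\theta}{1+\bar a\bar\theta}.
\]
Subtracting the relations that define $\theta$ and $\bar\theta$, we get $|\theta-\bar\theta|(1-ab)\le3\delta$. This remains true after $\theta$ is truncated. As $1-a^2\le2(1-ab)$, it follows that $(1-a^2)|\theta-\bar\theta|\le6\delta$. For $|\theta|\le\frac12$, the derivatives of $(a+\theta)/(1+a\theta)$ in $\theta$ and in $a$ are bounded by $4(1-a^2)$ and $4$. The total error is at most $24\delta+4\delta$.
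\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newman}]
Denote the integral by $\gamma$ and put $x=e^{\rho/\sqrt2}$. Since
$U(\rho-p)=\sqrt2\,\partial_\rho\log\big((x^2+e^{\sqrt2p})/x\big)$,
the alternating sum equals
\[
\sqrt2\,\partial_\rho\log\frac{Q_0(x^2)}{xQ_1(x^2)} .
\]
Here $Q_0$ and $Q_1$ are polynomials of degrees $(m+1)/2$ and $(m-1)/2$, positive on $[0,\infty)$. Rescale $Q_1$ so that the logarithm vanishes at one point of $I$. Its modulus is then at most $\gamma$ on $I$. The polynomial $Q(x)=Q_0(x^2)+xQ_1(x^2)$ has degree $m+1$, and on $I$
\[
\Big|\frac{Q(-x)}{Q(x)}\Big|=\Big|\tanh\Big(\frac12\log\frac{Q_0(x^2)}{xQ_1(x^2)}\Big)\Big|\le\gamma .
\]
We now argue as in \cite{Newman}. Each root $\zeta$ of $Q$ is nonzero and satisfies $|x+\zeta|/|x-\zeta|\ge|x-|\zeta||/(x+|\zeta|)$. Moreover
\[
\int_0^\infty\log\frac{|x-|\zeta||}{x+|\zeta|}\,\frac{dx}x=-\frac{\pi^2}2 ,
\]
with a negative integrand. Integrating $\log|Q(-x)/Q(x)|$ over $I$ against $dx/x=d\rho/\sqrt2$ gives $|I|\log\gamma/\sqrt2\ge-(m+1)\pi^2/2$.
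\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
The constant $\Lambda_0$ is fixed in Section~\ref{app:exp}. For each small $\ep$ we are in one of two cases.
\begin{itemize}
\item[I.] $\lambda\ell\le\Lambda_0$.
\item[II.] $H>0$ and $\Lambda_0<\lambda\ell\le\Lambda'$, for a fixed $\Lambda'<\Lambda_*$.
\end{itemize}
We first work with an arbitrary $h$ that is small in $C^2$ and has bounded higher derivatives. In this appendix $H=-\Delta s$ and $v=\partial_ts$ are evaluated on $\Sigma_t$, so mean curvature flow is $v+H=0$. We have $|v|\le v_1$ for a fixed $v_1$. In Case II we restrict $h$ so that $v\le-c$ and, for a fixed $\eta\in(0,\frac12)$,
\begin{equation}\label{eq:gamma}
\omega:=-\lambda v\le\frac{\sqrt2\pi^2}{(1+2\eta)\ell},\qquad\text{that is,}\qquad\gamma:=e^{-\pi^2/(\sqrt2\omega)}\le\ep^{1/2+\eta}.
\end{equation}

\subsection{Profiles}
For $x$ near $\Sigma_t$, let $y(x,t)\in\cM$ label the nearest point of $\Sigma_t$. A profile $V(\rho,y,t)$ represents the function $V(s(x,t)/\ep,y(x,t),t)$. Take the values of this function at fixed $x$ and at the times $t\pm k/2$. Let $\cA V$ be their mean and $\cD V$ their difference divided by $\lambda$, both written as profiles at time $t$. The scheme becomes
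\[
\cA V=W,\qquad\ep\cD V-\ep^2\Delta W+f(W)=0 .
\]
We have
\[
s(x,t+\theta k)/\ep=\rho+\lambda\int_0^\theta\partial_ts(x,t+\theta'\ep\lambda)\,d\theta' ,
\]
and $\cD V$ is the average over $|\theta|\le\frac12$ of $\partial_ts\,V_\rho+\ep(\partial_ty\cdot\nabla_yV+V_t)$ at time $t+\theta k$. Taylor expansion in $\ep$ at fixed $\rho$ and $\lambda$ therefore gives
\[
\cA\sim A+\sum_{j\ge1}\ep^j\cA_j,\qquad\cD\sim D+\sum_{j\ge1}\ep^j\cD_j,\qquad\ep^2\Delta\sim\partial_\rho^2-\ep H\partial_\rho+\sum_{j\ge2}\ep^j\Delta_j,
\]
where
\[
AV=\frac{V(\rho+\lambda v/2)+V(\rho-\lambda v/2)}2,\qquad DV=\frac{V(\rho+\lambda v/2)-V(\rho-\lambda v/2)}\lambda .
\]
Each of $D,\cA_j,\cD_j,\Delta_j$ is a sum or average of derivatives of positive order, shifted in $\rho$ by $O(\lambda)$. The coefficients are polynomial in $\rho$ and uniformly bounded in $\lambda$. The Taylor remainders have the same form, with coefficients of polynomial growth.

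In local charts, the coefficients are smooth functions of $(y,t)$ and of finitely many derivatives of $h$. We call these variables the parameters. Bounds on profiles will be uniform in $\lambda$ and $\ell$, which are held fixed in the expansion, and on bounded parameter sets. We define a class $\cS$ of profiles by requiring the following of every derivative in $\rho$ and the parameters, for every $a<\sqrt2$.
\begin{itemize}
\item[I.] It is holomorphic and $O(e^{-a|\operatorname{Re}\rho|})$ in a strip $|\operatorname{Im}\rho|\le b$. Here $b\in(0,1]$ may depend on the profile, but not on $\lambda$ or on the derivative.
\item[II.] It is $O\big(e^{-a|\rho|}+\ell^{-p}e^{-a\operatorname{dist}(\rho,[-2\ell^2,0])}\big)$ on $\R$, for every $p$.
\end{itemize}
In both cases $U'\in\cS$. The class is preserved by products, by multiplication by $\rho$ or $U$, and by all the operators above. In Case I we may shrink $b$, which happens only finitely often.

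If $Q\in\cS$ and $\langle Q,U'\rangle=0$, then
\begin{equation}\label{eq:Linv}
W(\rho)=-U'(\rho)\int_0^\rho U'(r)^{-2}\int_{-\infty}^rQU'\,d\rho'\,dr
\end{equation}
solves $\cL W=Q$ and belongs to $\cS$. Indeed, for $r>0$ we may replace $\int_{-\infty}^r$ by $-\int_r^\infty$. Exchanging the integrals then gives $|W(\rho)|\le C\int e^{-\sqrt2|\rho-\rho'|}|Q(\rho')|\,d\rho'$. Derivatives are bounded by differentiating the formula and the equation. In Case I the formula extends to the strip, where $|U'|$ is comparable to $e^{-\sqrt2|\operatorname{Re}\rho|}$.

\subsection{Inverting the mean}
The symbol $\cos(\lambda v\xi/2)$ of $A$ has zeros, so $A$ cannot be inverted on decaying profiles. This is the source of the wake.

\begin{lemma}\label{lem:B}
For $R\in\cS$ or $R=U$ there is a profile $BR$ such that $BR-R=O(\lambda^2)$ in $\cS$. Moreover
\begin{equation}\label{eq:parity}
\langle DBU,U''\rangle=O(\ep).
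\end{equation}
The defect $ABR-R$ and its first derivatives satisfy the following.
\begin{itemize}
\item[I.] They are $O(e^{-c/\lambda})$, where $c$ depends only on $b$ and $v_1$.
\item[II.] They are bounded, vanish for $\rho\ge1-\ell^2$, and are $O(e^{-\ell^2})$ for $\rho\le-3\ell^2$. For $R=U$ they are $\lesssim\ep^{1/2+\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Case I.} We truncate a divergent series at an index of order $1/\lambda$, as in backward error analysis \cite{HLW}. Put
\[
BR=\sum_{i<M}(1-A)^iR,\qquad M=\lfloor b/(16\lambda v_1)\rfloor .
\]
The operator $1-A$ is $-\frac12$ times the second central difference with step $\lambda v/2$. Regard $v$ in this operator as an independent complex variable with $|v|\le2v_1$. For $1\le i\le M$ and $|\operatorname{Im}\rho|\le b/2$, Cauchy's estimate on discs of radius $b/4$ gives
\[
|(1-A)^iR|\le C(\lambda v_1)^{2i}(2i)!\,(4/b)^{2i}e^{-a|\operatorname{Re}\rho|}\le C(8i\lambda v_1/b)^{2i}e^{-a|\operatorname{Re}\rho|}.
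\]
For $R=U$, first subtract the constant $\sgn\operatorname{Re}\rho$. Since $8i\lambda v_1/b\le\frac12$, the sum over $i\ge1$ is $O(\lambda^2)$, and $ABR-R=-(1-A)^MR=O(4^{-M})$. Derivatives of the operator in $v$ are bounded by Cauchy's estimate, and all other derivatives fall on $R$. Finally $BU$ is odd, so $DBU$ is even and the left side of \eqref{eq:parity} vanishes.

\emph{Case II.} On decaying profiles, $A$ has the one-sided inverses
\[
B_\pm R(\rho)=2\sum_{n\ge0}(-1)^nR\big(\rho\pm(n+\tfrac12)\omega\big).
\]
Let $\chi$ be smooth, equal to $1$ on $[-1,\infty)$ and to $0$ on $(-\infty,-2]$. Put
\[
BR=R+\chi(\rho/\ell^2)\,B_+(1-A)R .
\]
For each fixed $M$,
\[
B_+(1-A)R=\sum_{1\le i<M}(1-A)^iR+B_+(1-A)^MR ,
\]
and $(1-A)^iR=O(\lambda^{2i})$ in $\cS$. Summing absolute values, we see that any derivative of the last term is $O(\lambda^{2M}\ell^Ce^{-a\max(\rho,0)})$ on $\rho\ge-2\ell^2$. The exponent $C$ depends on the derivative but not on $M$. As $\lambda\asymp1/\ell$ and $M$ is arbitrary, $BR-R=O(\lambda^2)$ in $\cS$. The defect vanishes for $\rho\ge1-\ell^2$ and equals $(A-1)R$ for $\rho\le-3\ell^2$. This proves the assertions for general $R$.

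Now let $K=(1-A)U$, and consider
\[
Z=(B_+-B_-)K=2\sum_{n\in\mathbb Z}(-1)^nK\big(\rho+(n+\tfrac12)\omega\big).
\]
The Fourier transform of $U'$ is $\sqrt2\pi\xi/\sinh(\pi\xi/\sqrt2)$. By Poisson summation, $Z$ is a Fourier series with frequencies $j\pi/\omega$, $j$ odd, whose coefficients have modulus
\[
\frac{2\sqrt2\,\pi}{\omega\sinh\big(|j|\pi^2/(\sqrt2\omega)\big)}\lesssim\gamma^{|j|}.
\]
For $\rho\le2-\ell^2$, both $K$ and $B_-K$ are $O(e^{-\ell^2/2})$, together with their derivatives. The bound on the defect of $U$ now follows from \eqref{eq:gamma}.

Since $K$ is odd, the even part of $B_+K$ is $Z/2$. The odd part does not contribute to \eqref{eq:parity}. The Fourier transform of $U''$ at $j\pi/\omega$ is $\lesssim j^2\gamma^{|j|}$, so
\[
\langle DBU,U''\rangle=\tfrac12\langle DZ,U''\rangle+O(e^{-\ell^2/2})\lesssim\gamma^2\le\ep^{1+2\eta}.\qedhere
\]
\end{proof}

\subsection{Expansion and choice of the interface}\label{app:exp}
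We seek $V=\sum_{j\le12}\ep^jV_j$, $W=\sum_{j\le12}\ep^jW_j$ and a scalar $g=\sum_{j<12}\ep^jg_j$ such that, approximately,
\[
\cA V=W,\qquad\ep\cD V-\ep^2\Delta W+f(W)=\ep g\,U' .
\]
Set $W_0=U$ and $V_0=BU$. At order $\ep^j$, $j\ge1$, the second equation reads $\cL W_j=Q_j+g_{j-1}U'$. Here $Q_j\in\cS$ depends only on terms of index less than $j$. Put $g_{j-1}=-\langle Q_j,U'\rangle/\sigma$, solve for $W_j\in\cS$ by \eqref{eq:Linv}, and define
\[
V_j=B\Big(W_j-\sum_{i=1}^j\cA_iV_{j-i}\Big).
\]
At first order this gives
\begin{equation}\label{eq:first}
\cL W_1=-DV_0+(g_0-H)U',\qquad g_0=G(v)+H,\qquad G(v)=\langle DBU,U'\rangle/\sigma .
\end{equation}
By Lemma~\ref{lem:B}, $G(v)-v=O(\lambda^2)$ with all derivatives. The lemma has been used thirteen times. Let $c$ be the least of the resulting constants in Case I, and fix $\Lambda_0=c/12$. All defects in Case I are then $O(\ep^{12})$.

Each $g_j$ is a smooth nonlinear differential expression in $h$, with uniform bounds. The equation $v[h]+H[h]=0$, $h(0)=0$, has the solution $h=0$. Its linearisation is a uniformly parabolic operator on the closed manifold $\cM$. With zero initial data it is an isomorphism between the parabolic H\"older spaces of every order \cite{LSU}. The implicit function theorem thus gives a solution of $g_0[h_0]=0$, $h_0(0)=0$, with $h_0=O(\lambda^2)$ in any fixed $C^j$ norm.

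Let $\mathcal P$ be the linearisation of $g_0$ at $h_0$, again with zero initial data. Define $h_{i+1}=h_i-\mathcal P^{-1}g[h_i]$. By Taylor's formula and induction, $h_i-h_0=O(\ep)$ and $g[h_i]=O(\ep^{i+1})$ in any fixed $C^j$ norm. We take $h=h_{11}$. Only finitely many derivatives are used in the whole construction.

Glue $V$ and $W$ to $\sgn s$ with a cutoff at a fixed distance from $\Sigma_t$. This causes errors exponentially small in $1/\ep$. Call the resulting functions $u_A(t)$ and $w_A(t)$, and put $u_A^n=u_A(t_n)$ and $w_A^n=w_A(t_n+k/2)$. Then
\begin{equation}\label{eq:approx}
(u_A^{n+1}-u_A^n)/\tau-\ep^2\Delta w_A^n+f(w_A^n)=O(\ep^{12}).
\end{equation}
Let $\mu^n=u_A^{n+1}+u_A^n-2w_A^n$, and write $[\mu]=|\mu|+\ep|\nabla\mu|$. In Case I, $[\mu^n]=O(\ep^{12})$ everywhere. In Case II the same holds outside the slab
\begin{equation}\label{eq:slab}
-3\ell^2\le s_{n+1/2}/\ep\le1-\ell^2,
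\end{equation}
and $[\mu^n]\lesssim\ep^{1/2+\eta}$ inside it.

\subsection{Continuing the wake}
Define $S^0=0$ and $S^{n+1}=-S^n-\mu^n$. The pair $(u_A^n+S^n,w_A^n)$ satisfies the update relation in \eqref{eq:scheme} exactly. By \eqref{eq:approx} its residual is
\[
r^n=(S^{n+1}-S^n)/\tau+O(\ep^{12}).
\]
In Case I we have $[S^n]=O(\ep^{10})$, and we take $\hat u^n=u_A^n+S^n$ and $\hat w^n=w_A^n$.

In Case II the enclosed regions are nested, so $s(x,t)$ decreases in $t$. Each point lies in the slab \eqref{eq:slab} for $O(\ell^2/\lambda)$ steps. Therefore $[S^n]\lesssim\ep^{1/2+\eta}$. Let $r_1^n$ be the restriction of $r^n$ to $\{s_{n+1/2}\le-\ell^2\ep/2\}$, extended by zero. Points outside this set have not yet met a slab. Hence
\[
r^n=r_1^n+O(\ep^{10}),\qquad r_1^n\lesssim\ep^{3/2+\eta}.
\]
We remove $r_1^n$ by solving a problem in the pure phase. Let $b^n=w_A^n$ on $\{s_{n+1/2}\le-\ell^2\ep/4\}$ and $b^n=-1$ elsewhere, so that $b^n=-1+O(\ep)$. Choose a smooth $\tilde f$ equal to $f$ near $-1$ and with $1\le\tilde f'\le3$. Starting from $e^0=0$, solve
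\begin{equation}\label{eq:corr}
\frac{e^{n+1}-e^n}\tau-\ep^2\Delta z^n+\tilde f(b^n+z^n)-\tilde f(b^n)=-r_1^n,\qquad z^n=\frac{e^n+e^{n+1}}2 .
\end{equation}
Each step is a strictly convex minimisation problem. The nonlinear term equals $c^nz^n$, where $1\le c^n\le3$.

Fix $x_0$ and let $\psi=e^{-|x-x_0|/(2\ep)}$, using the distance on the torus. Testing \eqref{eq:corr} with $\psi^2z^n$ gives
\[
\|\psi e^{n+1}\|^2\le\|\psi e^n\|^2+\tau\|\psi r_1^n\|^2 .
\]
Let $\vartheta=e^{-\ell^2/16}$ if $s_{n+1/2}(x_0)\ge-\ell^2\ep/4$, and $\vartheta=1$ otherwise. In the first case, $x_0$ has distance at least $\ell^2\ep/4$ from the support of every $r_1^j$ with $j\le n$. So in both cases $\|\psi r_1^j\|\lesssim\vartheta\ep^{d/2}\ep^{3/2+\eta}$ for $j\le n$. Since $N\tau\le T\ep^{-2}$, it follows that
\[
\|\psi e^n\|\lesssim\vartheta\,\ep^{d/2}\ep^{1/2+\eta}.
\]
By comparison, $|z^n|\le(1-\ep^2\Delta)^{-1}|2e^n/\tau-r_1^n|$. For $d\le3$, the kernel of $(1-\Delta)^{-1}$ multiplied by $e^{|x|/2}$ belongs to $L^2(\R^d)$. Using the Cauchy--Schwarz inequality and $1/\tau\lesssim\ep$, we obtain
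\begin{equation}\label{eq:zsmall}
|z^n(x_0)|\le C\ep^{-d/2}\|\psi(2e^n/\tau-r_1^n)\|\lesssim\vartheta\,\ep^{3/2+\eta}.
\end{equation}
Summing over $N\lesssim1/\ep$ steps gives $e^n\lesssim\ep^{1/2+\eta}$. Equation \eqref{eq:corr} then gives $\ep^2\Delta z^n\lesssim\ep^{3/2+\eta}$, and hence $[z^n]\lesssim\ep^{3/2+\eta}$. Summing again, $[e^n]\lesssim\ep^{1/2+\eta}$.

Set $\hat u^n=u_A^n+S^n+e^n$ and $\hat w^n=w_A^n+z^n$. On $\{s_{n+1/2}\le-\ell^2\ep/4\}$, the nonlinear term in \eqref{eq:corr} equals $f(\hat w^n)-f(w_A^n)$. Elsewhere both expressions are $O(e^{-\ell^2/16})$ by \eqref{eq:zsmall}. So $\cR(\hat w^n;\hat u^n)=O(\ep^{10})$ in Case II as well.

\subsection{Energy and supersolution}
We have $V-U=O(\lambda^2+\ep)$ and $W-U=O(\ep)$ in $\cS$. Together with the bounds on the corrections, this gives \eqref{eq:est}.

Writing the energy in the coordinates $(\rho,y)$ shows that $E(u_A(t))\to\sigma|\Gamma_t|$ in $C^1[0,T]$. Adding a bounded function $e$ changes $\sqrt E$ by at most $C\ep^{-1/2}\sup[e]$. Since $[\hat u^n-u_A^n]=o(\sqrt\ep)$, we obtain \eqref{eq:energy}. A closed hypersurface in $\R^d$ is not minimal, so $\frac{d}{dt}|\Gamma_t|\le-c$. In Case I, $[\hat u^n-u_A^n]=O(\ep^{10})$ and $k\ge\ep^2$. Hence $E(\hat u^{n+1})\le E(\hat u^n)-ck$.

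It remains to prove \eqref{eq:Phi}. Let $\Phi^{(1)}$ be a profile which is $O(e^{-|\rho|})$ with its derivatives. At time $t_n+k/2$,
\[
L_n(U'+\ep\Phi^{(1)})=\ep\big(\cL\Phi^{(1)}+X\big)+O(\ep^2),\qquad X=HU''+6UU'W_1 .
\]
In Case II we have used \eqref{eq:zsmall} to discard $z^nU'$. Differentiating $\cL U'=0$ gives $\cL U''=-6UU'^2$. By \eqref{eq:first} and \eqref{eq:parity},
\[
\langle X,U'\rangle=-\langle\cL W_1,U''\rangle=\langle DV_0,U''\rangle=O(\ep).
\]
Define $\Phi^{(1)}$ by \eqref{eq:Linv} with right side $-X+\langle X,U'\rangle U'/\sigma$. This right side and its derivatives are $O(e^{-\sqrt2|\rho|})$, so $\Phi^{(1)}$ has the required decay. Let $\Phi_n$ be $U'+\ep\Phi^{(1)}$, cut off at a fixed distance from the interface. Then $|L_n\Phi_n|\le C\ep^2$. Young's inequality gives $\ep|\Phi^{(1)}|\le\frac12U'+C\ep^2$, so
\[
\Phi_n\ge\tfrac12U'(s_{n+1/2}/\ep)-C\ep^2 .
\]
Finally, $f'(\hat w^n)=2-3\sqrt2\,U'(s_{n+1/2}/\ep)+O(\ep)\ge\frac32-9\Phi_n$. This completes the proof of Proposition~\ref{prop}.\qed

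\end{document}
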